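# The Price of Asynchrony in Correlating Nonnegative Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many monitoring applications produce streams of counts that reach a collector out of step with one another. The strengths of the linear correlations among $m$ such streams of length $n$ are the singular values of a nonnegative $m\times n$ matrix. We ask how the memory needed to estimate them depends on the *skew* $\ell$, the number of time steps by which data can be late.

We answer this question for every skew, up to polylogarithmic factors. The memory needed for the largest singular value is $m$ for $\ell\le m$, is $\sqrt{m\ell}$ for $m\le\ell\le m^2$, and then stays at $m^{3/2}$, however long and disordered the streams are. Our algorithm allows increments and decrements, extends to the $k$ largest singular values, and assumes nothing about rank, sparsity or spectral gaps.

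To our knowledge, the best previous bound for asynchronous nonnegative streams was quadratic in $m$. Quadratic size is necessary for linear sketches of signed data. We show that it is also necessary on nonnegative data if the principal singular vector is wanted.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications – Data Mining

**Keywords:** Singular Values, Asynchronous Streams, Nonnegative Matrices, Space Complexity

## 1. INTRODUCTION

Routers report packet counts, servers report requests, and sensors report events. A collector that receives many such feeds would like to know how strongly they move together. The feeds seldom arrive in lockstep, because reports are delayed, batched and corrected.

Guha, Gunopulos and Koudas [12] formulated this task through the Singular Value Decomposition (SVD). They distinguished *synchronous* streams, which arrive in a common time order, from *asynchronous* streams, whose entries can be modified in any order, and they applied one sketch to both. This leaves open whether asynchrony costs any memory, and how much. We study that question for nonnegative data, such as the packet counts in their experiments.

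A single parameter, the skew $\ell$, connects the two models. We prove that the space complexity of estimating the largest singular value to a small constant relative error is, up to factors polylogarithmic in $n$,

$$
\Phi(m,\ell)=\begin{cases} m & \ell\le m,\\ \sqrt{m\ell} & m\le \ell\le m^2,\\ m^{3/2} & \ell\ge m^2.\end{cases}
$$

Thus delays of up to $m$ steps are essentially free, and unlimited asynchrony costs a factor of $\sqrt m$.

The main difficulty is the upper bound $m^{3/2}$. In that regime, finding the *direction* of the strongest correlation takes $\Omega(m^2)$ bits. The algorithm must therefore measure a correlation that it does not have enough memory to identify.

## 2. BACKGROUND AND DEFINITIONS

### 2.1 Data Stream Models

There are $m$ streams and $n$ time steps, with $2\le m\le n$. A tuple $(i,t,\Delta)$ adds the integer $\Delta$ to entry $(i,t)$ of an initially zero matrix. The number of tuples and the values $|\Delta|$ are at most $\mathrm{poly}(n)$. We assume that the final matrix $A$ is nonnegative. Individual tuples may be decrements. An algorithm reads the tuples once and then answers.

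**DEFINITION 1 (SKEW).** *An arrival sequence has skew at most $\ell$, where $1\le\ell\le n$, if $t>t'-\ell$ whenever a tuple with time $t$ arrives after a tuple with time $t'$.*

Skew $1$ is the synchronous model and skew $n$ is the asynchronous model. Bounds of this kind are familiar in stream systems [21]. The algorithm knows $\ell$.

### 2.2 Correlations and SVD

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, so that the $\sigma_j^2$ are the eigenvalues of $G=AA^T$. As in [12], $\sigma_j$ measures the strength of the $j$-th linear correlation, and the corresponding eigenvector of $G$ is its direction.

We write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, and $\mathrm{sum}(X)$ for the sum of the entries. The matrix $\mathbf 1_e$ has a single $1$, in position $e$. We write $\le$ and $\min$ entrywise, and $\preceq$ for the semidefinite order. Nonnegativity enters through two elementary facts:

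$$|X|\le Y\ \Longrightarrow\ \|X\|\le\|Y\|,\tag{1}$$

$$Y\in\mathbb R_{\ge0}^{a\times b}\ \Longrightarrow\ \textstyle\sum_e|Y_e|=\mathrm{sum}(Y)\le\sqrt{ab}\,\|Y\|.\tag{2}$$

Put $L=\log_2 n$. "With high probability" means with probability $1-n^{-c}$, where $c$ is as large a constant as we wish.

### 2.3 Sketches and Low Rank Approximations

The method of [12] stores $AS^T$ for a Gaussian matrix $S$ with $s=O(\epsilon^{-2}\log n)$ rows. Its accuracy needs an additional hypothesis. For $A=[I\ \ 0]$, the sketch has rank at most $s$ and squared Frobenius norm about $m$, so it overestimates $\sigma_1$ by a factor $\Omega(\sqrt{m/s})$. It suffices to take $s$ proportional to $\epsilon^{-2}$ times the stable rank $\|A\|_F^2/\sigma_1^2$ [7], which gives $O(m^2/\epsilon^2)$ words in the worst case. For signed data, no linear sketch has smaller dimension [17, 11].

The eigenvalue sketch of [4] and Frequent Directions [10] have errors governed by a Frobenius norm, so they too need quadratic space in the worst case. For synchronous streams, near-linear space is known when $\sigma_1/\sigma_2$ is large [19]. Entrywise sparsification [1] approximates $A$ itself in spectral norm. By Theorem 6, no approach of that kind can be subquadratic on long asynchronous streams.

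Several of our ingredients have precedents:

- Traces of products and cycle counts are used to estimate spectra in [15, 6, 14, 5].
- Our column selection combines length-squared sampling [20] with precision sampling [3].
- Rebuilding a matrix from sampled columns and rows is the CUR method [8].
- Hidden matching problems are used for singular value lower bounds in [16].

The main new step is a decomposition of an arbitrary nonnegative matrix into factors whose entries are large enough to be sampled with small variance in $m^{3/2}$ space.

We use three known results.

**THEOREM 1 (SAMPLERS [13]).** *Let $p\in\{1,2\}$, and let $Y\neq0$ be an array of size $\mathrm{poly}(n)$ given by $\mathrm{poly}(n)$ updates of $O(L)$ bits each. There is a one-pass algorithm using $\mathrm{poly}(L/\eta)$ bits whose output is within total variation distance $n^{-c}$ of a pair $(e,z)$ with these properties: position $e$ has probability proportional to $|Y_e|^p$, and $z=(1\pm\eta)|Y_e|$.*

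We call this algorithm a *$p$-sampler*. We run only $\mathrm{poly}(n)$ independent samplers, so we may treat their outputs as having exactly these properties. The same space suffices to estimate $\|Y\|_F^2$ within a factor $1\pm\eta$ with high probability [2].

**THEOREM 2 (MATRIX BERNSTEIN [22]).** *Let $X_j$ be independent mean-zero $a\times b$ matrices with $\|X_j\|\le R$. Suppose that $\sum\mathbb EX_jX_j^T$ and $\sum\mathbb EX_j^TX_j$ have norm at most $V$. Then*
$$\Pr\left[\left\|\textstyle\sum X_j\right\|\ge x\right]\le(a+b)\exp\left(-\frac{x^2}{2V+2Rx/3}\right).$$

**THEOREM 3 (HIDDEN MATCHING [9, Theorem 1]).** *There is a constant $c_0>0$ with the following property. Let $x$ be uniform on a subset of $\{0,1\}^b$ of size at least $2^{b-c}$, where $1\le c\le c_0\sqrt b$. Let $\mathcal M$ be a uniformly random matching of $b/4$ pairs in $[b]$. Then the parity vector $(x_j\oplus x_{j'})_{\{j,j'\}\in\mathcal M}$ is within total variation distance $1/20$ of uniform, on average over $\mathcal M$.*

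## 3. SINGULAR VALUES FROM REPLICAS

We first describe a weak form of approximation to $G$ that suffices for its eigenvalues. We then construct it for bounded skew and for arbitrary skew. Throughout this section $A$ is scaled so that $\|A\|\le1/2$. Section 4 finds the scale.

### 3.1 Replicas

For a random matrix $X$, define
$$v(X)=\big\|\,\mathbb E[X\otimes X]-\mathbb EX\otimes\mathbb EX\,\big\|.$$
Clearly $v(X^T)=v(X)$ and $v(aX)=a^2v(X)$. For independent $X$ and $Y$, the matrices inside the norm add, and $\mathbb E[XY\otimes XY]=\mathbb E[X\otimes X]\,\mathbb E[Y\otimes Y]$. Hence

$$
\begin{aligned}
v(X+Y)&\le v(X)+v(Y),\\
v(XY)&\le v(X)\|\mathbb EY\|^2+\|\mathbb EX\|^2v(Y)+v(X)v(Y).
\end{aligned}\tag{3}
$$

Let $V^\sharp$ denote the matrix with $V_{it}$ in position $((i,i),(t,t))$ and zeros elsewhere, so that $\|V^\sharp\|=\|V\|$. If $X$ never has more than one nonzero entry, then
$$\mathbb E[X\otimes X]=V^\sharp,\qquad\text{where }V_e=\mathbb EX_e^2.\tag{4}$$

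Thus $v$ depends on the spectral norm of the array of second moments. The error $\|X-\mathbb EX\|$ is sensitive to the largest row and column sums of that array, which can be far larger.

**DEFINITION 2 (REPLICA).** *A random matrix $\hat G$ is a $\gamma$-replica of $G$ if $\mathbb E\hat G$ is symmetric, $\|\mathbb E\hat G-G\|\le\gamma$, and $v(\hat G)\le\gamma$.*

**LEMMA 1.** *Let $0\preceq G\preceq I$ be $m\times m$. For some $\gamma$ with $1/\gamma=\mathrm{poly}(k,1/\epsilon,1/\phi,\log m)$, the $k$ largest eigenvalues of $G$ can be estimated within $\pm\epsilon$, with probability $1-\phi$, from $\mathrm{poly}(k,1/\epsilon,\log m)$ independent, identically distributed $\gamma$-replicas.*

*Proof.* Let $\bar G=\mathbb E\hat G$, $q=2\lceil\log_2m\rceil$, $\zeta=1/(10qk)$ and $\epsilon'=\epsilon/4$. Take $\gamma\le\epsilon'$. Fix a multiple $x\in[0,1]$ of $\epsilon'$. We approximately count the eigenvalues above $x$.

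We use the purification polynomial $f(y)=3y^2-2y^3$ [18], which is increasing on $[0,1]$ and maps that interval to itself. On $[1/4,3/4]$ it multiplies the distance from $1/2$ by at least $11/8$. Elsewhere it multiplies the distance from the nearer endpoint by at most $3/4$.

Put $X_0=I/2+(\hat G-xI)/4$, whose mean has spectrum in $[0,1]$. From five independent copies of $X_j$, form
$$X_{j+1}=3X_j^{(1)}X_j^{(2)}-2X_j^{(3)}X_j^{(4)}X_j^{(5)}.$$
Then $\mathbb EX_{j+1}=f(\mathbb EX_j)$. By (3), $v(X_{j+1})\le55\,v(X_j)$ as long as $v(X_j)\le1$.

After $d=O(\log(1/(\epsilon\zeta)))$ rounds, eigenvalues of $\bar G$ that are at least $x+\epsilon'$ have been sent into $[1-\zeta,1]$. Those at most $x-\epsilon'$ have been sent into $[0,\zeta]$. The construction uses $5^d$ replicas, and $v:=v(X_d)\le55^d\gamma$.

Let $\Xi_x$ be the trace of the product of $q$ independent copies of $X_d$. Let $a$ be the Schatten $q$-norm of $\mathbb EX_d$, that is, the $q$-norm of its vector of singular values. Then $\mathbb E\Xi_x=a^q$. The $m^2\times m^2$ matrix $\Psi=\mathbb E[X_d\otimes X_d]$ has Schatten $q$-norm at most $a^2+m^{2/q}v\le a^2+2v$. Hölder's inequality gives
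$$\mathbb E\Xi_x^2=\mathrm{tr}\,\Psi^q\le(a^2+2v)^q.$$
If $2qv\le1$, it follows that $\mathrm{Var}\,\Xi_x\le4qv\max(1,a^q)^2$. For a suitable inverse polynomial $\gamma$, Chebyshev's inequality now shows that, with probability $1-\phi$,
$$|\Xi_x-a^q|\le\zeta\max(1,a^q)\quad\text{for every grid point }x.$$

Let $j\le k$. If the $j$-th eigenvalue of $\bar G$ is at least $x+\epsilon'$, then $a^q\ge j(1-q\zeta)\ge j-0.1$, so $\Xi_x>j-1/2$. If it is at most $x-\epsilon'$, then $a^q\le j-1+m\zeta^q\le j-0.9$, so $\Xi_x<j-1/2$.

Report the largest $x$ with $\Xi_x>j-1/2$, or $0$ if there is none. This is within $2\epsilon'$ of the $j$-th eigenvalue of $\bar G$. By Weyl's inequality it is within $\epsilon$ of that of $G$. ∎

The procedure only needs to multiply replicas by vectors, since a trace can be accumulated one basis vector at a time. No dense $m\times m$ matrix is stored.

### 3.2 The Bounded Skew Case

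With bounded skew, only a short stretch of time is open to modification at any moment. We sample entries from that stretch, and then sample again from their contribution to $G$.

**LEMMA 2.** *If the skew is at most $\ell$, a $\gamma$-replica of $G$ can be produced in $(m+\sqrt{m\ell})\,\mathrm{poly}(L/\gamma)$ bits.*

*Proof.* Cut time into blocks of $\ell$ steps. Let $A_j$ be $A$ with all columns outside block $j$ set to zero. Once a tuple from block $j+2$ or later arrives, block $j$ is final. At most two blocks are therefore open at a time.

For each open block, maintain $\mathrm{sum}(A_j)$ and $M$ independent 1-samplers. Let $\hat A_j$ be the average of $\mathrm{sum}(A_j)\mathbf 1_e$ over the sampled positions $e$, with $\hat A_j=0$ if $A_j=0$. The matrix $\hat A=\sum_j\hat A_j$ has mean $A$, and (4) gives
$$\mathbb E[\hat A\otimes\hat A]-A\otimes A=\frac1M\sum_j\Big(\mathrm{sum}(A_j)A_j^\sharp-A_j\otimes A_j\Big).$$
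Here $\mathrm{sum}(A_j)\le\sqrt{m\ell}$ by (2), and $0\le\sum_jA_j\otimes A_j\le A\otimes A$. By (1), $v(\hat A)\le(\sqrt{m\ell}+1)/M$.

With an independent copy $\hat A'$, put
$$\Gamma=\hat A\hat A'^T=\sum_j\hat A_j\hat A_j'^T.$$
Then $\Gamma\ge0$ and $\mathbb E\Gamma=G$. By (3), $v(\Gamma)\le\gamma/2$ for a suitable $M=O(\sqrt{m\ell}/\gamma)$.

We do not store $\Gamma$. When block $j$ closes, enumerate its pairs of samples. Feed the resulting increments of $\Gamma$ to a counter for $\mathrm{sum}(\Gamma)$ and to $M'$ further 1-samplers, and discard the block. At the end, let $\hat G$ be the average of $\mathrm{sum}(\Gamma)\mathbf 1_e$ over these $M'$ samples. Then $\mathbb E\hat G=G$ and
$$\mathbb E[\hat G\otimes\hat G]=\Big(1-\frac1{M'}\Big)\mathbb E[\Gamma\otimes\Gamma]+\frac1{M'}\big(\mathbb E[\mathrm{sum}(\Gamma)\Gamma]\big)^\sharp.$$
If $\mathbf 1$ is the all-ones vector, then $\mathrm{sum}(\Gamma)\Gamma=(\mathbf 1^T\otimes I)(\Gamma\otimes\Gamma)(\mathbf 1\otimes I)$. Since $\|\mathbb E[\Gamma\otimes\Gamma]\|\le2$, we obtain $v(\hat G)\le\gamma/2+2(m+1)/M'$. So $M'=O(m/\gamma)$ suffices. ∎

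### 3.3 The Arbitrary Skew Case

With arbitrary skew, no column is ever final, and we proceed differently. Ignoring small factors, the plan is as follows.

Column sampling reduces $A$ to a matrix $B$ with about $m$ columns. With $m^{3/2}$ 2-samples, we can estimate with small $v$ any part of $B$ whose entries exceed $m^{-1/2}$. Smaller entries cannot be dropped, since a square matrix with all entries $1/m$ has norm $1$.

Consider, however, the layer of entries of size about $w\le m^{-1/2}$. Its rows and columns have length at most $w\sqrt m$. Length-squared sampling rescales the chosen rows and columns to unit length, which lifts their entries to at least $m^{-1/2}$. The layer can then be rebuilt from these rows and columns and from their intersection, which has side at most $\sqrt m$.

Fix $\delta\ge1/n$ below a sufficiently small constant. Put $\eta=\delta/100$, and let $K=\Theta(L^2/\delta^2)$ with a sufficiently large constant.

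#### Selecting columns

Column lengths are unknown until the stream ends. We therefore scale columns at random in advance and choose among them afterwards.

Let $J$ be an index set of size $\mathrm{poly}(n)$, and let $\Lambda=\mathrm{poly}(n)$ be a sufficiently large power of two. For $(t,c)\in J\times[K]$, let $u_{tc}$ be uniform on $\{1/\Lambda,2/\Lambda,\dots,1\}$. We take these variables $\Theta(L)$-wise independent, so they can be stored in $O(L^2)$ bits.

The *expansion* $D$ has rows indexed by $J$ and columns indexed by $J\times[K]$. Column $(t,c)$ has one nonzero entry, the *multiplier* $(Ku_{tc})^{-1/2}$, in row $t$. For any fixed $X$,
$$\mathbb E\|XD\|_F^2\le(1+\ln\Lambda)\|X\|_F^2.\tag{5}$$

**DEFINITION 3 (SELECTION).** *Given weights $\rho_t\in[1/\mathrm{poly}(n),2]$, the score of $(t,c)$ is $s=\rho_t/u_{tc}$. A selection is any column submatrix $S$ of $D$ that contains every column with $\ln s\in[1+\delta,2-\delta]$ and no column with $\ln s\notin[1-\delta,2+\delta]$.*

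Selected scores lie in $[2,8]$, so a selected multiplier $\mu$ satisfies
$$\frac2{K\rho_t}\le\mu^2\le\frac8{K\rho_t}.\tag{6}$$
A selected column also has $u_{tc}\le\rho_t$. By Markov's inequality, with probability $1-\delta$,
$$\text{every selection has at most }(K/\delta)\textstyle\sum_t\rho_t\text{ columns.}\tag{7}$$

**LEMMA 3.** *Let $X$ be a fixed matrix with $\mathrm{poly}(n)$ rows and $\|X\|\le2$, whose columns satisfy $\|X_{*t}\|^2\le3\rho_t$. With high probability, every selection $S$ satisfies $\|XSS^TX^T-XX^T\|=O(\delta)$.*

*Proof.* Let $S_-$ and $S_+$ be the smallest and largest selections. Since $S_-S_-^T\preceq SS^T\preceq S_+S_+^T$, it suffices to treat these two. Each is defined by a window $\ln s\in[a,a']$ with $a'-a=1\pm2\delta$.

The expected coefficient of $X_{*t}X_{*t}^T$ in $XS_\pm S_\pm^TX^T$ is the sum of $1/j$ over the integers $j$ between $\rho_t\Lambda\exp(-a')$ and $\rho_t\Lambda\exp(-a)\le\Lambda$. This sum is $1\pm3\delta$ for large $\Lambda$.

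By (6), each pair $(t,c)$ contributes a positive semidefinite term of norm at most $24/K$. If the $u_{tc}$ were fully independent, Theorem 2 would apply with $R,V=O(1/K)$. The deviation $\Theta$ from the mean would then satisfy
$$\Pr[\|\Theta\|>\delta]\le\mathrm{poly}(n)\exp(-\Omega(K\delta^2)).$$
Always $\|\Theta\|\le\mathrm{poly}(n)$. For an even $q=\Theta(L)$, our choice of $K$ therefore gives $\mathbb E\,\mathrm{tr}\,\Theta^q\le2d\,\delta^q$, where $d$ is the number of rows of $X$.

This moment is unchanged under $q$-wise independence. Markov's inequality gives $\|\Theta\|\le2\delta$ except with probability $2d\,2^{-q}$. ∎

#### Reading clipped submatrices

Samplers return only approximate values. The next lemma shows that this is harmless when the entries are clipped to an interval.

Let $Y\ge0$ satisfy $\|Y\|_F^2\le F$, where $F\ge1$, and fix a number $\tilde F=(1\pm\eta)\|Y\|_F^2$. Fix a submatrix of $Y$, and thresholds $0<\alpha\le\alpha_e\le\beta_e\le\infty$ for its positions $e$. On that submatrix define
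$$H_e=\min(Y_e,\beta_e),\qquad X_e=H_e-\min(Y_e,\alpha_e).$$
We call $X$ a *clipped submatrix* with *envelope* $H$ and *floor* $\alpha$.

**LEMMA 4.** *Given $M$ independent 2-samples of $Y$, the following hold for a sufficiently large constant $c$.*

*(a) If $M\ge cFKL/\eta^2$, then $\|H\|_F^2$ can be estimated within $6\eta(\|H\|_F^2+1/K)$ with high probability.*

*(b) If $\|H\|\le2$, there is an estimator $\hat X$ with at most $M$ nonzero entries such that $\|\mathbb E\hat X-X\|\le14\eta$ and $v(\hat X)\le(8F/\alpha+9)/M$.*

*(c) If in addition $X$ has at most $r\geq 1$ rows and columns, and $M\ge cLF(r+1/\alpha)/\delta^2$, then $\|\hat X-X\|\le\delta$ with high probability.*

*Proof.* Assume $Y\ne0$, since otherwise $\tilde F=0$ and we output zero. Samples outside the submatrix contribute zero throughout.

(a) Average $\tilde F\min(1,\beta_e/z)^2$ over the samples $(e,z)$. The variables $\min(1,\beta_e/z)^2$ lie in $[0,1]$ and have mean $(1\pm3\eta)\|H\|_F^2/\|Y\|_F^2$. By the scalar Bernstein inequality, their average is within $\eta(\|H\|_F^2+1/K)/\|Y\|_F^2$ of that mean with high probability. Multiplying by $\tilde F$ gives the claim.

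(b) Let $g_e(z)=\min(z,\beta_e)-\min(z,\alpha_e)$. Let $\hat X$ be the average of the matrices
$$\xi=\tilde F\,\frac{g_e(z)}{z^2}\,\mathbf 1_e.$$
We have $|g_e(z)-X_e|\le2\eta H_e$. Indeed, $g_e$ is 1-Lipschitz, which settles the case $Y_e\le2\beta_e$. In the other case, $z$ and $Y_e$ both exceed $\beta_e$ and the difference is zero.

Position $e$ is sampled with probability $Y_e^2/\|Y\|_F^2$, and this probability times $\tilde F/z^2$ is $1\pm4\eta$. Hence $|\mathbb E\xi-X|\le7\eta H$, and (1) bounds the bias by $14\eta$. In particular $\|\mathbb E\xi\|\le3$.

Since $g_e(z)\le z$, the second moment $V_e=\mathbb E\xi_e^2$ is at most $2F$. It vanishes unless $(1+\eta)Y_e>\alpha_e$, and in that case $H_e\ge\alpha/2$. Thus
$$0\le V\le(4F/\alpha)H.$$
Now (1) and (4) give $v(\xi)\le8F/\alpha+9$. Averaging divides this by $M$.

(c) Always $\|\xi\|\le2F/\alpha$. The matrices $\mathbb E\xi\xi^T$ and $\mathbb E\xi^T\xi$ are diagonal, with entries at most $2Fr$. Theorem 2 gives $\|\hat X-\mathbb E\hat X\|\le\delta/2$ with high probability. Add the bias from (b). ∎

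#### Factoring the layers

Let $D_0$ be an expansion on the columns of $A$, let $D_1$ be one on the columns of $AD_0$, and let $D_2$ be one on the rows of $A$. Choose the three independently.

Take a selection $S_0$ from $D_0$ with weights $\|A_{*t}\|^2+1/n$, and put $B=AS_0$. The weights sum to at most $m$. By (7) and Lemma 3, with probability $1-O(\delta)$ the matrix $B$ has at most $N=\lceil Km/\delta\rceil$ columns, and
$$\|BB^T-G\|=O(\delta),\qquad\|B\|\le1.\tag{8}$$

Put $\theta=N^{-1/2}$. The *levels* are the $O(L)$ numbers $w=\theta,\theta/2,\theta/4,\dots$ that are at least $\delta/N$. Define
$$P=B-\min(B,\theta),\qquad Z_w=\min(B,w)-\min(B,w/2).$$
The sum of these matrices telescopes, leaving a remainder with entries below $\delta/N$. Hence
$$\Big\|B-P-\sum_wZ_w\Big\|\le\delta.\tag{9}$$

Fix $B$ and a level $w$. Write $Z=Z_w$ and $Q=\min(B,w)$, so that $0\le Z\le Q\le B$. Give the columns and rows of $B$ the weights
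$$\rho_t=\|Q_{*t}\|^2+w,\qquad\rho'_i=\|Q_{i*}\|^2+w.$$
Let $S$ be a selection for $\rho$ from $D_1$, restricted to the columns of $B$. We require that $B$ and $S$ be chosen independently of $D_2$. Let $T^T$ be a selection for $\rho'$ from $D_2$. Put
$$C=ZS,\qquad R=TZ,\qquad W=TZS.$$

**LEMMA 5.** *With probability $1-O(\delta)$, the following hold.*

*(a) $W$ has at most $r=2K\sqrt N/\delta$ rows and columns.*

*(b) $C$, $R$ and $W$ are obtained by clipping $BS$, $TB$ and $TBS$, with floor $\alpha=\delta/(2K\sqrt N)$ and envelopes of norm at most $2$.*

*(c) Let $\tau=\delta^{2/5}$. For every $\tilde W$ with $\|\tilde W-W\|\le\delta$, the matrix $U=(\tilde W^T\tilde W+\tau I)^{-1}\tilde W^T$ satisfies*
$$\|U\|\le\delta^{-1/5},\qquad\|Z-CUR\|=O(\delta^{1/5}).$$

*Proof.* (a) By (2), $\|Q\|_F^2\le w\,\mathrm{sum}(B)\le wN$. Each family of weights therefore sums to at most $2wN\le2\sqrt N$. Apply (7).

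(b) Apply Lemma 3 for $S$ to $Z$, to $Q$, and to each row vector $Q_{i*}/\sqrt{\rho'_i}$. The row vectors qualify because their squared entries are at most $w^2/w\le\rho_t$. We obtain
$$\|CC^T-ZZ^T\|=O(\delta),\qquad\|QS\|\le1+O(\delta),\qquad\|(QS)_{i*}\|^2\le2\rho'_i.\tag{10}$$
In particular, row $i$ of the block matrix $[Z\ \ C]$ has squared length at most $3\rho'_i$. Condition on $S$, and apply Lemma 3 for $T^T$ to the transposes of $Q$, $QS$ and $[Z\ \ C]$. This gives $\|TQ\|\le2$, $\|TQS\|\le2$, and
$$\|W^TW-C^TC\|=O(\delta),\qquad\|W^TR-C^TZ\|=O(\delta).\tag{11}$$

Clipping commutes with positive scaling when the thresholds are scaled as well. So $C$, $R$ and $W$ are clipped versions of $BS$, $TB$ and $TBS$, with envelopes $QS$, $TQ$ and $TQS$. Their lower thresholds are $w/2$ times one multiplier for $C$ and $R$, and $w/2$ times two multipliers for $W$.

Since $w\ge\delta/N$, every weight is at most $Nw^2+w\le2Nw^2/\delta$. By (6), every multiplier is at least $w^{-1}\sqrt{\delta/(KN)}$. The lower thresholds are therefore at least
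$$\tfrac12\sqrt{\delta/(KN)}\ \ \text{ for }C\text{ and }R,\qquad\frac{\delta}{2KNw}\ \ \text{ for }W.$$
Both quantities are at least $\alpha$, the second because $w\le N^{-1/2}$.

(c) The singular values of $U$ have the form $y/(y^2+\tau)\le\tau^{-1/2}=\delta^{-1/5}$.

By (11), the matrices $\tilde W^T\tilde W+\tau I$ and $C^TC+\tau I$ differ by $O(\delta)$. Their inverses therefore differ by $O(\delta/\tau^2)$. Also $\|\tilde W^TR-C^TZ\|=O(\delta)$. Hence
$$\big\|CUR-C(C^TC+\tau I)^{-1}C^TZ\big\|=O(\delta/\tau^2)=O(\delta^{1/5}).$$
Finally,
$$Z-C(C^TC+\tau I)^{-1}C^TZ=\tau(CC^T+\tau I)^{-1}Z.$$
By (10), $ZZ^T\preceq CC^T+\tau I$. The squared norm of the right side is thus at most $\tau^2\|(CC^T+\tau I)^{-1}\|\le\tau=\delta^{2/5}$. ∎

## 4. THE SKEWSVD ALGORITHM

All the matrices in Section 3.3 can be read from four scaled copies of the input, which are fixed before the stream begins:
$$Y_0=AD_0,\qquad Y_1=Y_0D_1,\qquad Y_2=D_2^TY_0,\qquad Y_3=D_2^TY_0D_1.$$
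Each entry of these is one entry of $A$ times at most three multipliers, so a tuple causes $O(K^3)$ updates. We round the multipliers to $O(L)$ bits. This changes entries by a factor $1\pm n^{-c}$, which the tolerances of Theorem 1 absorb.

Figure 1 gives the algorithm. Sampling probabilities do not depend on the scale of $A$, so the scale is needed only after the stream ends.

```
Algorithm SkewSVD(m, n, ℓ, k, ε) {
  During the stream:
    if ℓ ≤ m², run independent copies of the procedure of Lemma 2
    else maintain 2-samplers and norm estimates for Y0, Y1, Y2, Y3

  After the stream, for λ = λmax, λmax/2, ..., 2 {
    treat the input as A/λ
    if ℓ > m² {              /* each estimate uses fresh samples */
      find S0 from samples of Y0
      for each level w {
        find S from samples of Y1, and T from samples of Y2
        estimate W from samples of Y3, and compute U_w
      }
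      form each replica as B1 * transpose(B2), where B1 and B2 are
      independent copies of est(P) + Σ_w est(C_w) U_w est(R_w)
    }
    apply Lemma 1 with accuracy ε/64, obtaining x_1, ..., x_k
    if x_1 ≥ 1/32, return λ²x_1, ..., λ²x_k
  }
  return zeros
}
```
**Figure 1: Algorithm SkewSVD.** Here $\lambda_{\max}=\mathrm{poly}(n)$ is a power of two known to exceed $2\sigma_1$, and est is the estimator of Lemma 4(b).

Call everything that precedes the formation of the replicas the *preparation*.

**LEMMA 6.** *Suppose $\|A\|\le1/2$, and let the arrival order be arbitrary. The preparation succeeds with probability $1-O(L\delta)$. Conditional on any successful preparation, the matrices formed in Figure 1 are independent, identically distributed $O(L\delta^{1/5})$-replicas of $G$. The preparation and each replica use $m^{3/2}\mathrm{poly}(L/\delta)$ bits.*

*Proof.* By (5) and Markov's inequality, with probability $1-O(\delta)$ all four matrices satisfy $\|Y_j\|_F^2\le F$, where $F=O(mL^3/\delta)$. Both $r$ and $1/\alpha$ are $\sqrt m\,\mathrm{poly}(L/\delta)$. Hence batches of
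$$M=m^{3/2}\,\mathrm{poly}(L/\delta)$$
samples meet every requirement of Lemma 4 and give $v(\hat X)\le\delta$ in part (b).

We first find the selections. Every score has the form $s=Ky+y_0$, where $y_0$ is the known quantity $1/(nu_{tc})$ or $w/u_{tc}$. The quantity $y$ is the squared length of a column of $AD_0$, a column of $QD_1$, or a row of $D_2^TQ$. These vectors are envelopes of submatrices of $Y_0$, $Y_1$ and $Y_2$ respectively.

By Lemma 4(a), all scores can be estimated within $6\eta(s+1)$. Since $\eta=\delta/100$, keeping the indices whose estimated score has natural logarithm in $[1,2]$ produces a selection. As required, $B$ is found without reference to $D_1$ or $D_2$, and $S$ without reference to $D_2$. Candidates are examined one at a time and only the selected ones are stored. We abort if a list exceeds its bound, $N$ or $r$.

Next, Lemma 4(c) applied to $Y_3$ supplies $\tilde W$ at each level. It therefore supplies $U_w$, which has at most $r^2=m\,\mathrm{poly}(L/\delta)$ entries. A union bound over the levels gives the stated success probability.

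Condition on the preparation. Lemma 5(b) allows us to apply Lemma 4(b) to each $C_w$ and $R_w$. Lemma 4(b) also applies to $P$, which has envelope $B$ and floor $\theta\ge\alpha$. The estimators are independent, and each has bias and $v$ at most $\delta$. Put
$$\hat B=\hat P+\sum_w\hat C_wU_w\hat R_w.$$
By (9), Lemma 5(c) and (3),
$$\|\mathbb E\hat B-B\|=O(L\delta^{1/5}),\qquad v(\hat B)=O(L\delta^{3/5}).$$
We use the lemma only when $L\delta^{1/5}\le1$, and assume this. For an independent copy $\hat B'$, the matrix $\hat B\hat B'^T$ has the symmetric mean $(\mathbb E\hat B)(\mathbb E\hat B)^T$. By (8) and (3) it is an $O(L\delta^{1/5})$-replica of $G$. We store it in factored form. ∎

**THEOREM 4.** *On nonnegative streams of skew at most $\ell$, SkewSVD uses*
$$\Phi(m,\ell)\cdot\mathrm{poly}(k,1/\epsilon,\log n)$$
*bits. With probability at least $2/3$, it estimates each of $\sigma_1^2,\dots,\sigma_k^2$ within $\epsilon\sigma_1^2$. In particular, it estimates $\sigma_1$ within a factor $1\pm\epsilon$.*

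*Proof.* Take $\gamma$ from Lemma 1, with accuracy $\epsilon/64$ and $\phi=1/(cL)$. Put $\delta=(\gamma/(cL))^5$, where $c$ is a large constant. If $\delta<1/n$, the space bound allows us to store $A$, so assume $\delta\ge1/n$.

There are $O(L)$ scales. By Lemmas 1, 2 and 6, with probability at least $2/3$ the estimates are accurate at every scale $\lambda\ge2\sigma_1$.

Suppose the algorithm passes such a scale without returning. Then $\sigma_1^2/\lambda^2<1/32+1/64<1/16$, so the next scale is also at least $2\sigma_1$. When it does return, $\sigma_1^2\ge\lambda^2/64$, so the error $\epsilon\lambda^2/64$ is at most $\epsilon\sigma_1^2$. A nonzero integer matrix has $\sigma_1\ge1$, so the last line is reached only if $A=0$.

The number of replicas is $\mathrm{poly}(k,1/\epsilon,L)$. The final computation evaluates expressions in that many matrices, whose dimensions and entries are polynomially bounded in $n$. Hence $\mathrm{poly}(k,1/\epsilon,L)$ bits per number make the rounding error negligible. The space bound follows from Lemmas 2 and 6. ∎

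The same summary handles centered data. The vector $\bar a$ of stream means can be maintained exactly, and $0\preceq G-n\bar a\bar a^T\preceq G$. At the returned scale, subtracting $n\bar a\bar a^T/\lambda^2$ from each replica gives replicas of the centered matrix. Lemma 1 then yields its $k$ largest eigenvalues, again within $\epsilon\sigma_1^2$, where $\sigma_1$ refers to the uncentered $A$.

## 5. LOWER BOUNDS

We now show that the dependence on $m$ and $\ell$ is optimal. The hard inputs use little of the freedom in the model. They contain no decrements, each entry arrives at most once, and each stream arrives in its own time order. Some streams are simply late.

In each reduction, Alice feeds her tuples to the algorithm and sends its memory to Bob, who feeds in the rest.

### 5.1 The Strength of the Correlation

**THEOREM 5.** *Suppose a one-pass algorithm estimates $\sigma_1$ within a factor $1\pm0.03$, with probability $2/3$, on all nonnegative streams of skew at most $\ell$. Then it uses $\Omega(\Phi(m,\ell))$ bits.*

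*Proof.* We first obtain $\Omega(m)$ for synchronous streams. Alice holds $x\in\{0,1\}^{m-1}$ and gives stream $i$ the value $x_i$ at time $i$. Bob gives stream $j$ the value $1$ at time $m$. Then $\sigma_1^2=1+x_j$, so Bob learns any bit he chooses. This is the index problem, which requires $\Omega(m)$ bits.

We may now assume that $\min(m,\ell/m)$ exceeds a large constant. Let $h=\lfloor m/2\rfloor$. Let $b=2\beta^2$, with $\beta$ even, be as large as possible subject to $b\le\min(m,\ell/m)$. Then $h\sqrt b=\Theta(\Phi(m,\ell))$.

Identify the first $2bh\le\ell$ times with the triples $(i,j,a)\in[h]\times[b]\times\{0,1\}$. Any arrival order on these times has skew at most $\ell$.

*The instance.* Alice holds independent uniform strings $x^1,\dots,x^h\in\{0,1\}^b$. Her stream $i$ has the value $1$ at the times $(i,j,x^i_j)$, for $j\in[b]$.

Bob holds a uniform index $i$, a uniform matching $\mathcal M$ of $b/4$ pairs, and a string $y$. With equal probability, $y$ is the parity vector of $x^i$ on $\mathcal M$ or its complement. For each pair $j<j'$ of $\mathcal M$ and each $a\in\{0,1\}$, he adds a stream with the value $\beta$ at the two times
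$$(i,j,a)\qquad\text{and}\qquad(i,j',a\oplus y_{jj'}).$$
In total, $h+b/2\le m$ streams are used.

Every stream used has squared length $b$. The only nonzero inner products between different streams are those between Alice's stream $i$ and Bob's streams. If $g$ is the vector of these inner products, then $\sigma_1^2=b+\|g\|$.

- If $y$ is the parity vector, each pair contributes the entries $2\beta$ and $0$ to $g$. Then $\sigma_1^2=(1+1/\sqrt2)\,b$.
- If $y$ is its complement, each pair contributes $\beta$ and $\beta$. Then $\sigma_1^2=3b/2$.

The two values of $\sigma_1$ have ratio greater than $1.066>1.03/0.97$. So Bob can tell the cases apart with probability $2/3$.

*The communication bound.* Fix the coins so that this success probability is retained on average over the inputs. Let the message have $s$ bits. Let $\mu$ be the law of $x^i$ given $i$ and the message, and put
$$d(\mu)=\sum_x\mu(x)\log_2\big(2^b\mu(x)\big).$$
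The strings are independent, so their mutual informations with the message sum to at most $s$. Hence $\mathbb E\,d(\mu)\le s/h$.

Let $c=\lfloor c_0\sqrt b\rfloor$. The negative terms of $d(\mu)$ sum to more than $-1$. The points with $\mu(x)>2^{c-b}$ therefore have total mass at most $(d(\mu)+1)/c$. By moving their excess mass to other points, we find a distribution within that total variation distance of $\mu$ whose probabilities are all at most $2^{c-b}$. Such a distribution is a mixture of uniform distributions on sets of size $2^{b-c}$.

By Theorem 3 and convexity, the parity vector, given $i$, $\mathcal M$ and the message, has expected distance from uniform at most
$$\kappa=\frac{s/h+1}{c}+\frac1{20}.$$
The same holds for its complement, so Bob succeeds with probability at most $1/2+\kappa$. Thus $\kappa\ge1/6$, which gives $s\ge h(c/10-1)=\Omega(h\sqrt b)$. ∎

### 5.2 The Direction of the Correlation

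**THEOREM 6.** *Let $\ell\ge m\ge4$. Suppose that, on nonnegative streams of skew at most $\ell$, a one-pass algorithm returns with probability $2/3$ a vector within distance $0.1$ of a unit principal eigenvector of $G$. Then it uses $\Omega(\min(\ell,m^2))$ bits. This holds even under the promise $\sigma_1^2\ge2\sigma_2^2$.*

*Proof.* Let $b=\beta^2$ be the largest square that is at most $\min(m/4,\ell/m)$. Alice builds her $h$ streams as before. Bob picks $i$ and adds $2b$ streams, one for each time $(i,j,a)$. Each has the value $\beta$ at its own time and is zero elsewhere.

Now $\sigma_1^2=2b$ and $\sigma_2^2=b$. Up to sign, the principal eigenvector has the coordinate $1/\sqrt{2b}$ on Bob's stream $(i,j,x^i_j)$, and $0$ on his stream $(i,j,1-x^i_j)$.

Bob guesses $x^i_j$ by comparing the absolute values of these two coordinates of the output. Each wrong guess accounts for squared error at least $1/(4b)$. A valid output therefore causes at most $0.04b$ wrong guesses.

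So Bob recovers a uniformly chosen one of Alice's $hb$ bits with probability at least $0.64$. By Fano's inequality, the message has $\Omega(hb)=\Omega(\min(\ell,m^2))$ bits. ∎

Because of the spectral gap, an approximation of $G$ within $0.01\sigma_1^2$ in spectral norm would supply such a vector. For $\ell\ge m^2$, every method that first computes such an approximation must therefore use quadratic space.

## 6. CONCLUSIONS

We determined, up to polylogarithmic factors, the memory needed to measure the strongest linear correlation among nonnegative streams at every level of asynchrony. It grows from $m$ to $m^{3/2}$ as the skew grows from $m$ to $m^2$, and then stops growing. The direction of the correlation requires $\Omega(m^2)$ bits at that point.

The result concerns worst-case space. We have not optimized the factors in $k$, $1/\epsilon$ and $\log n$, or the update time, and we report no experiments. Sliding windows, and the space needed for approximation factors much coarser than that of Theorem 5, are not settled here.

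## 7. REFERENCES

[1] D. Achlioptas, Z. Karnin, and E. Liberty. Near-optimal entrywise sampling for data matrices. *NIPS*, 2013.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *STOC*, 1996.

[3] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[4] A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

[5] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. *SODA*, 2019.

[6] V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. F. Yang. Matrix norms in data streams: faster, multi-pass and row-order. *ICML*, 2018.

[7] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[8] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices III: computing a compressed approximate matrix decomposition. *SIAM Journal on Computing*, 2006.

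[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 2008. Theorem numbering follows arXiv:quant-ph/0611209.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

[11] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.

[12] S. Guha, D. Gunopulos, and N. Koudas. Correlating synchronous and asynchronous data streams. *SIGKDD*, 2003.

[13] R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018. arXiv:1808.05497.

[14] A. Khetan and S. Oh. Spectrum estimation from a few entries. arXiv:1703.06327, 2017.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

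[16] Y. Li and D. P. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.

[17] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[18] R. McWeeny. Some recent advances in density matrix theory. *Reviews of Modern Physics*, 1960.

[19] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.

[20] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.

[21] U. Srivastava and J. Widom. Flexible time management in data stream systems. *PODS*, 2004.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
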